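# A short proof of the duality theorem for a class of systems of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Naniewicz showed that a system of two variational inequalities in reflexive Banach spaces, coupled by a continuous linear operator that is bounded below, is equivalent to a single dual inequality. We prove this theorem by separating one point from one closed convex set. The proof needs no other auxiliary result and does not use reflexivity.

**1. Introduction.** The system considered here comes from the mechanics of solids with constraints on both the displacement $u$ and the stress $\sigma$. The main result of Naniewicz [7, Theorem 3.4] eliminates $u$ and leaves an equivalent inequality for $\sigma$. Dual variational inequalities had been studied earlier by Mosco [6].

The difficulty is to recover $u$ from $\sigma$. In the notation of Section 2, the proof in [7] does this in stages, quoting three consequences of the Hahn–Banach theorem:

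$$
\text{(a) } (\operatorname{Ker}L^*)^\perp=\operatorname{Im}L,\qquad
\text{(b) } \operatorname{Im}L^*=V^*,\qquad
\text{(c) } \partial\varphi^*=(\partial\varphi)^{-1}.
$$

One can instead combine (b) and (c) with the subdifferential chain rule under the Attouch–Brezis condition [1], [5, Theorem 6.2]. This moves the work into the chain rule, whose proof in [5] rests on the uniform boundedness, Alaoglu and Krein–Šmulian theorems. A third route is the subdifferential calculus under closedness conditions on epigraphs, due to Burachik and Jeyakumar [4] and to Boţ and Wanka [2]. It passes through biconjugation, the conjugate of a composition and again a chain rule.

Our proof uses none of (a)–(c), no biconjugation and no calculus rule. The existence of $u$ amounts to a certain point lying in a certain closed convex set, and a functional separating the two would supply a test element violating the dual inequality. Both primal inequalities are thus obtained in one step.

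The ingredients are classical. The linear image of an epigraph appears in Rockafellar [8, §§9, 16], and its closedness is a condition of the type studied in [2], [4], which are the works closest in method to this note. Separating a point from an epigraph, and using nonnegativity to dispose of vertical hyperplanes, comes from the proof of the Fenchel–Moreau theorem in Brezis [3, Theorem 1.11]. The contribution of this note is to apply that device directly to the system, so that the intermediate results become unnecessary.

**2. Notations.** All spaces are real. We make the following assumptions:

(A.1) $V$ is a Banach space and $Y$ is a normed space. Their duals are $V^*$ and $Y^*$, and both pairings are written $\langle\cdot,\cdot\rangle$;

(A.2) $L\colon V\to Y$ is linear and continuous, with adjoint $L^*$, and $\|Lv\|\ge c\|v\|$ for some $c>0$ and all $v\in V$;

(A.3) $A\colon Y^*\to 2^Y$ is an arbitrary multivalued mapping;

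(A.4) $\varphi\colon V\to(-\infty,\infty]$ and $\psi\colon Y^*\to(-\infty,\infty]$ are convex, lower semicontinuous and not identically $\infty$;

(A.5) $f\in V^*$.

We write $D(\cdot)$ for the set on which a function is finite or a multivalued mapping is nonempty. The conjugate of $\varphi$ is

$$\varphi^*(q)=\sup_{v\in D(\varphi)}\{\langle q,v\rangle-\varphi(v)\},\qquad q\in V^*.$$

Subgradients of functions on $V^*$ and $Y^*$ are taken in $V$ and $Y$, respectively. A subdifferential is empty wherever the function is infinite. When $V$ and $Y$ are reflexive Banach spaces, this is exactly the setting of [7].

The only result quoted in the proof is the separation theorem [3, Theorem 1.7], normalized as follows:

(S) *If $C$ is a nonempty closed convex subset of a normed space $X$ and $x_0\in X\setminus C$, then some $\ell\in X^*$ satisfies $\ell(x-x_0)\ge1$ for all $x\in C$.*

**3. The primal and dual problems.** We use the notions of solution given in [7].

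DEFINITION 3.1. A pair $(u,\sigma)$ with $u\in D(\partial\varphi)$ and $\sigma\in D(A)\cap D(\partial\psi)$ *solves the primal problem* (P) if, for some $w\in A\sigma$,

$$
\begin{aligned}
\langle L^*\sigma-f,v-u\rangle+\varphi(v)-\varphi(u)&\ge0,\qquad\forall v\in V,\\
\langle\eta-\sigma,w-Lu\rangle+\psi(\eta)-\psi(\sigma)&\ge0,\qquad\forall\eta\in Y^*.
\end{aligned}
$$

By the definition of a subgradient, these requirements together say that

$$f-L^*\sigma\in\partial\varphi(u),\qquad Lu\in A\sigma+\partial\psi(\sigma).\tag{3.1}$$

DEFINITION 3.2. An element $\sigma\in D(A)\cap D(\partial\psi)$ *solves the dual problem* (P\*) if $f-L^*\sigma\in D(\partial\varphi^*)$ and, for some $y\in A\sigma+\partial\psi(\sigma)$,

$$\langle\eta-\sigma,y\rangle+\varphi^*(f-L^*\eta)-\varphi^*(f-L^*\sigma)\ge0,\qquad\forall\eta\in Y^*.\tag{3.2}$$

THEOREM 3.3. *Assume* (A.1)–(A.5). *For every $\sigma\in Y^*$ the following are equivalent:*

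(i) *$(u,\sigma)$ solves* (P) *for some $u\in V$;*

(ii) *$\sigma$ solves* (P\*).

Proof. Put $p=f-L^*\sigma$.

Assume (i). Since $p\in\partial\varphi(u)$, the supremum defining $\varphi^*(p)$ is attained at $u$. Therefore

$$\varphi^*(q)\ge\langle q,u\rangle-\varphi(u)=\varphi^*(p)+\langle q-p,u\rangle,\qquad\forall q\in V^*.$$

Thus $p\in D(\partial\varphi^*)$, and $q=f-L^*\eta$ gives (3.2) with $y=Lu\in A\sigma+\partial\psi(\sigma)$.

Assume (ii), and take $y$ as in Definition 3.2. Since $\varphi^*(p)$ is finite, we may set

$$h(v)=\varphi(v)+\varphi^*(p)-\langle p,v\rangle\ge0,\qquad C=\{(Lv,t)\in Y\times\mathbb R:\ v\in V,\ h(v)\le t\}.$$

The set $C$ is nonempty and convex. It is also closed. Indeed, if $(Lv_n,t_n)\to(z,t)$ with $h(v_n)\le t_n$, then $(v_n)$ is a Cauchy sequence by (A.2), and its limit $v$ satisfies $Lv=z$ and, by lower semicontinuity, $h(v)\le t$.

Suppose that $(y,0)\notin C$. By (S) there are $\theta\in Y^*$ and $s\in\mathbb R$ such that

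$$\langle\theta,Lv-y\rangle+s\,h(v)\ge1,\qquad\forall v\in D(\varphi).$$

Since $h\ge0$, increasing $s$ preserves this inequality, so we may take $s>0$. For $\eta=\sigma+\theta/s$ and all $v\in D(\varphi)$ we then have

$$\langle f-L^*\eta,v\rangle-\varphi(v)=\varphi^*(p)-h(v)-\frac{\langle\theta,Lv\rangle}{s}\le\varphi^*(p)-\langle\eta-\sigma,y\rangle-\frac1s.$$

Taking the supremum over $v$ contradicts (3.2).

Hence $(y,0)\in C$, that is, $y=Lu$ and $h(u)=0$ for some $u\in V$. This $u$ minimizes $h$, which means that $p\in\partial\varphi(u)$, and $Lu=y\in A\sigma+\partial\psi(\sigma)$. So (3.1) holds. ■

Remark 3.4. The lower bound on $L$ was used only to show that $C$ is closed, and any hypothesis ensuring closedness can replace it. For instance, if $V$ is reflexive and $D(\varphi)$ is bounded, the theorem holds for every continuous linear $L$. In that case one passes to a weakly convergent subsequence of $(v_n)$ and uses the weak lower semicontinuity of $h$. Facts (a) and (b) can both fail in this situation.

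**4. An existence theorem.** The solvability criterion [7, Theorem 5.1], on which the existence results of that paper are based, also follows. Write $\alpha(\eta)=\varphi^*(f-L^*\eta)$ for $\eta\in Y^*$.

THEOREM 4.1. *Under* (A.1)–(A.5), *problem* (P) *is solvable exactly when $0\in A\sigma+\partial\psi(\sigma)+\partial\alpha(\sigma)$ for some $\sigma\in Y^*$.*

Proof. The inclusion says that $\varphi^*(f-L^*\sigma)$ is finite and that (3.2) holds for some $y\in A\sigma+\partial\psi(\sigma)$. These properties follow from condition (ii) of Theorem 3.3, and they are all that was used to derive (i). ■

**5. Examples.** In this section $\psi=0$, $\sigma=0$, and $A$ has the constant value $\{y\}$. The first two examples show that facts (a) and (c), which [7] takes as inputs, are special cases of what the single separation above proves.

EXAMPLE 5.1. Let $\varphi=0$ and $f=0$, so that $\varphi^*$ is the indicator function of $\{0\}$. Condition (ii) says that $y$ annihilates $\operatorname{Ker}L^*$, and (i) says that $y\in\operatorname{Im}L$. Theorem 3.3 reduces to (a).

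EXAMPLE 5.2. Let $Y=V$ and let $L$ be the identity. Condition (ii) says that $y\in\partial\varphi^*(f)$, and (i) says that $f\in\partial\varphi(y)$. Theorem 3.3 reduces to (c).

EXAMPLE 5.3. Injectivity of $L$ cannot replace the lower bound in (A.2). Take $V=Y=\ell^2$, $Lv=(v_n/n)_{n\ge1}$, $\varphi=0$, $f=0$ and $y=(1/n)_{n\ge1}$. Since $L^*$ is injective, $\sigma=0$ solves (P\*). Problem (P) requires $Lu=y$, which has no solution in $\ell^2$.
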